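# Retaining Each Prediction Separately Improves Compression-Based Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bax's nearly uniform compression bound requires a set of $r$ training examples whose supersets all produce the same classifier. This paper allows each prediction to depend on $k$ further examples, which may differ from one input to the next. Bax's formula remains valid, multiplied by an explicit factor that equals one when $k=0$. Passing from $k=0$ to $k=1$ can reduce $r$ from the sample size to two. The resulting bound has leading term $r/m$ for $m$ examples, and its remainder is optimal up to an absolute constant. If every prediction on every training set is preserved by $k$ examples, then $r$ can be replaced by the number of leave-one-out errors, at the cost of logarithmic factors in the remainder.

**Keywords:** compression, error bound, nearly uniform, leave-one-out, nearest neighbor

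## 1. Introduction

The bounds in this paper depend on how many training examples are needed to preserve one prediction. Earlier compression bounds, beginning with Littlestone and Warmuth (1986), depend on how many are needed to preserve the whole classifier. Bax (2008) sharpened those bounds for classifiers that have a *retained set*. This is a set of $r$ of the $m$ training examples that includes the training errors and whose supersets all produce the same classifier. The support vectors of a support vector machine (SVM) are the standard example.

Essentially the same condition is now called stability, and its consequences are well understood. Bousquet et al. (2020) and Hanneke and Kontorovich (2021) proved bounds of order $(r+\ln(1/\delta))/m$ at confidence $1-\delta$. Campi and Garatti (2023) obtained leading term $r/m$, with a bound that Paccagnan and Tirlea (2026) showed to be tight. Garatti and Campi (2026) reduced the remainder to $O(1/\sqrt m)$ and showed that the term $r/m$ is necessary. Calafiore (2026) found the exact worst case, a binomial tail, for rules with the structure of LP-type optimization problems. So little can be gained as a function of $r$. Yet these bounds say nothing when almost every example moves the decision boundary somewhere.

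This paper weakens the condition, so that $r$ itself becomes smaller. The set of $r$ examples must meet every group of examples that is entirely misclassified when left out of training. It need not determine the classifier: each prediction may rely on $k$ more examples of its own. The main result, Theorem 3, contains Bax's Theorem 7 and the formula of Campi and Garatti as the case $k=0$. For $r$ at most a preset value $s\le m/2$, it bounds the error by

$$\frac{r+6\sqrt{(k+1)s\ln(1/\delta)}+12(k+1)\ln(1/\delta)}{m}.$$

Both remainder terms are necessary. A second result treats algorithms whose predictions are always preserved by $k$ examples. It replaces $r$ by the leave-one-out error count, although small leave-one-out error alone does not give exponential confidence in general (Aden-Ali et al., 2023).

Several ideas come from earlier work. Bax (2008, Section 9) suggests identifying classifiers that agree on the inputs to be classified. Rogers and Wagner (1978), Devroye and Wagner (1979), and Bax et al. (2019) validate local rules. Hanneke (2016) uses error regions that shrink as examples are added. Counting subsets of an enlarged sample to bound moments of the error is used by Campi and Garatti (2008) and Hanneke and Kontorovich (2026). Averaging over training subsets by Jensen's inequality is as in PAC-Bayes sample compression (Laviolette and Marchand, 2007). The main new step is Theorem 1, which validates with examples on which the classifier depends.

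Section 2 gives definitions. Section 3 treats one validation set, and Section 4 averages over validation sets. Section 5 proves the error bounds. Section 6 gives an explicit form and a matching lower bound. Section 7 has applications, and Section 8 discusses limits and open questions.

## 2. Definitions, Notation, and Goals

Let $C=Z_1,\dots,Z_m$ be i.i.d. examples $Z_i=(X_i,Y_i)$ with distribution $D$, and write $[m]=\{1,\dots,m\}$. A training algorithm $g$ maps each finite sequence of examples, including the empty one, to a classifier. Predictions are assumed jointly measurable in the training examples and the input. For $T\subseteq[m]$, let $g(T)$ be the classifier trained on the subsequence indexed by $T$, and let $g^*=g([m])$. The goal is to bound $E_D(g^*)$, the probability that $g^*$ misclassifies a new example.

A *failure set* is a nonempty $J\subseteq[m]$ such that $g([m]\setminus J)$ misclassifies $Z_j$ for every $j\in J$. The failure sets of size one are the leave-one-out errors. A set $V\subseteq[m]$ is *clean* if it contains no failure set.

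A set $R\subseteq[m]$ is *$k$-retained* if the following hold.

1. Every failure set meets $R$.
2. For every possible example $z$ that $g^*$ misclassifies, there is a set $H(z)\subseteq[m]$ of at most $k$ *helpers* such that $g(Q)$ misclassifies $z$ whenever $R\cup H(z)\subseteq Q\subseteq[m]$.

Both conditions concern only the observed sample and its subsequences. The second holds if, for each input $x$, keeping $R$ and some $k$ further examples preserves the prediction $g^*(x)$.

A retained set in Bax's sense is 0-retained. Condition 2 is immediate. For condition 1, if $J$ misses $R$, then $g([m]\setminus J)=g^*$, which is correct on $J$.

Finally, define the *persistent error* of $V\subseteq[m]$:

$$e_V=D\{z: g(T)\text{ misclassifies }z\text{ for all }T\text{ with }[m]\setminus V\subseteq T\subseteq[m]\}.$$

This is the part of the error of $g^*$ that survives every deletion within $V$.

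## 3. Validation by Examples Used in Training

A classifier with error $\varepsilon$ is correct on $v$ independent examples with probability $(1-\varepsilon)^v$. The next theorem extends this fact to validation examples that influence the classifier.

**Theorem 1** *Suppose that $g$ ignores the order of its training examples. Fix $V\subseteq[m]$ with $|V|=v\ge1$. Then*

$$\mathbb E\left[I(V\text{ is clean})\,(1-e_V)^{-v}\right]\le1,$$

*where $I$ is the indicator function and $0\cdot\infty=0$.*

**Proof** Condition on the examples outside $V$. Draw an infinite i.i.d. sequence $U_1,U_2,\dots$ from $D$. For a finite set $S$ of positive integers, let $g_S$ be trained on the examples outside $V$ together with $\{U_j:j\in S\}$. Say that $S$ *skips* $t$ if $t<\max S$ and $t\notin S$. Call a set $S$ of size $v$ *accepted* if

- (a) for each nonempty $J\subseteq S$, the classifier $g_{S\setminus J}$ is correct on $U_j$ for some $j\in J$, and
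- (b) for each skipped $t$ and each $T\subseteq S$, the classifier $g_T$ misclassifies $U_t$.

At most one set is accepted. To see this, let $S$ and $S'$ be accepted, with $\max S\le\max S'$, and put $J=S\setminus S'$. Then $S'$ skips every member of $J$, and $S\setminus J\subseteq S'$. By (b) for $S'$, the classifier $g_{S\setminus J}$ misclassifies $U_j$ for all $j\in J$. By (a) for $S$, the set $J$ is empty. Since $|S|=|S'|$, the two sets are equal.

Exactly $\binom{v+j-1}{j}$ sets of size $v$ skip $j$ indices. The skipped examples are independent of those indexed by $S$, so each such set is accepted with probability $\mathbb E[I(V\text{ is clean})\,e_V^{\,j}]$. The acceptance events are disjoint, so

$$1\ge\mathbb E\left[I(V\text{ is clean})\sum_{j\ge0}\binom{v+j-1}{j}e_V^{\,j}\right].$$

The series sums to $(1-e_V)^{-v}$. ■

## 4. Nearly Uniform Validation over Different Classifiers

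Bax counts training subsets that reproduce $g^*$. Here the subsets may all produce different classifiers, and each is weighted through its persistent error. For $0\le q<m$, define

$$M_q=\binom mq^{-1}\sum_{V\text{ clean},\ |V|=m-q}(1-e_V)^{-(m-q)}.$$

**Theorem 2** *For every training algorithm, $\mathbb E M_q\le1$.*

**Proof** If $g$ ignores order, average Theorem 1 over $V$. Otherwise, attach an independent uniform time stamp to each example. Let $\tilde g$ sort its training examples by stamp and then call $g$. The algorithm $\tilde g$ ignores order. Its value of $M_q$ equals that of $g$ on the sorted sample, and the sorted sample without its stamps is i.i.d. from $D$. ■

## 5. Sample Compression and Local Retention

Section 5.1 recalls the bound to be improved. Section 5.2 extends it to $k$-retained sets. Section 5.3 removes the condition on failure sets for algorithms that are local on all training sets.

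### 5.1 Review of the Bound for Retained Sets

For $r\le q<m$, define

$$\beta(r,q)=\binom{m-r}{q-r}\Big/\binom mq,\qquad \varepsilon(m,r,q,\delta)=1-\big(\delta\,\beta(r,q)\big)^{1/(m-q)}.$$

Fix a set $W$ of $w$ candidates for $q$. Theorem 7 of Bax (2008) states that, with probability at least $1-\delta$, a retained set of size $r$ gives $E_D(g^*)\le\varepsilon(m,r,q,\delta/w)$ for all $q\in W$ with $q\ge r$.

A simple estimate will be useful. With $v=m-q$,

$$\beta(r,q)=\prod_{i=0}^{v-1}\Big(1-\frac r{m-i}\Big)\ge\Big(1-\frac rq\Big)^v$$

for $q\ge1$. Since $\delta^{1/v}\ge1-\ln(1/\delta)/v$, it follows that

$$\varepsilon(m,r,q,\delta)\le\frac rq+\frac{\ln(1/\delta)}{v}.\tag{1}$$

### 5.2 Bounds for $k$-Retained Sets

For $r+k\le q<m$, define

$$\pi(r,k,q)=\binom{q-r}{k}\Big/\binom{m-r}{k}.$$

**Theorem 3** *Select $\delta\in(0,1)$ and nonnegative weights $p_0,\dots,p_{m-1}$ with sum one, independently of $C$. With probability at least $1-\delta$, for every $k$ and every $k$-retained set $R$, with $r=|R|$,*

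$$\sum_{q=r+k}^{m-1}p_q\,\beta(r,q)\,\big(1-\pi(r,k,q)\,E_D(g^*)\big)^{-(m-q)}\le\frac1\delta.\tag{2}$$

*In particular, if the weights are uniform on a set $W$ of size $w$, then*

$$E_D(g^*)\le\min_{q\in W,\ q\ge r+k}\ \frac{\varepsilon(m,r,q,\delta/w)}{\pi(r,k,q)}.\tag{3}$$

**Proof** By Theorem 2 and Markov's inequality, $\sum_qp_qM_q\le1/\delta$ with probability at least $1-\delta$. This event does not involve $R$ or $k$.

Let $R$ be $k$-retained, and let $r+k\le q<m$. Choose $V$ uniformly among the subsets of $[m]\setminus R$ of size $m-q$. These sets are clean, by condition 1. They form a fraction $\beta(r,q)$ of all subsets of $[m]$ of that size.

Suppose that $g^*$ misclassifies $z$. The set $V$ misses $H(z)$ with probability at least $\pi(r,k,q)$. When it does, condition 2 shows that $z$ belongs to the set whose probability is $e_V$. Integrating over $z$ gives

$$\mathbb E_V\,e_V\ge\pi(r,k,q)\,E_D(g^*).$$

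The function $u\mapsto(1-u)^{-(m-q)}$ is increasing and convex. So Jensen's inequality gives

$$M_q\ge\beta(r,q)\,\big(1-\pi(r,k,q)\,E_D(g^*)\big)^{-(m-q)}.$$

Multiplying by $p_q$ and summing proves (2). Keeping one term of (2) and solving for $E_D(g^*)$ proves (3). ■

For $k=0$, the factor $\pi$ is one. Then (3) is Bax's bound, and (2) with $p_q=1/m$ is the formula of Campi and Garatti (2023). Both $R$ and $k$ may be chosen after seeing the data, with no change in $\delta$. So the best bound from Theorem 3 is never worse than the corresponding earlier bound.

### 5.3 Leave-One-Out Bounds for Local Algorithms

A subsequence $H$ of a training sequence $T$ *fixes $x$ in $T$* if all subsequences of $T$ that contain $H$ give the same prediction at $x$. Call $g$ *$k$-local* if, for every finite $T$ and every $x$, some $H$ with at most $k$ examples fixes $x$ in $T$. Let $L$ be the number of leave-one-out errors on $C$.

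The proof below uses two facts about a Poisson process $\Pi$ with finite intensity measure $\nu$ (Last and Penrose, 2017, Theorems 4.1 and 20.4). The Mecke formula states that, for measurable $\phi\ge0$,

$$\mathbb E\sum_{z\in\Pi}\phi(z,\Pi\setminus\{z\})=\int\mathbb E\,\phi(z,\Pi)\,\nu(dz).$$

The Harris inequality states that $P(A\cap B)\le P(A)P(B)$ if $A$ is increasing and $B$ is decreasing under the addition of points.

**Theorem 4** *Let $g$ be $k$-local, with $k\ge1$. Let $\delta\in(0,1)$ and $\ell=\lceil\ln(2m^2/\delta)\rceil$. With probability at least $1-\delta$, if $L\le m/2$, then*

$$m\,E_D(g^*)\le L+100\,\ell\sqrt{kL}+500\,k\ell^2.$$

**Proof** Use time stamps as in Theorem 2, so that examples are distinct and training sequences can be treated as sets. For now, fix an integer $v$ with $1\le v\le m/2$. Put $q=m-v$ and $\eta=v/m$.

*Step 1: a variant of Theorem 1.* Fix $V$ of size $v$. For a finite set $\Pi$ of new examples, consider all classifiers trained on a subset of $C\cup\Pi$ that includes the examples of $C$ outside $V$. Let $F_V(\Pi)$ be the set of examples that all these classifiers misclassify. This set shrinks as $\Pi$ grows. Call $z\in\Pi$ *spoiled* if $z\notin F_V(\Pi\setminus\{z\})$. Given $C$, let $P_j$ be the probability that a set of $j$ new i.i.d. examples has no spoiled member.

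In the proof of Theorem 1, replace the acceptance conditions by

- (a′) $g_{S\setminus\{j\}}$ is correct on $U_j$ for each $j\in S$, and
- (b′) $g_T$ misclassifies $U_t$ for each skipped $t$ and each $T\subseteq[\max S]\setminus\{t\}$.

Suppose that $S$ and $S'$ are accepted and $\max S\le\max S'$. If $j\in S\setminus S'$, then (b′) for $S'$, with $T=S\setminus\{j\}$, contradicts (a′) for $S$. So again at most one set is accepted, and

$$\mathbb E\left[I(V\text{ has no leave-one-out error})\sum_{j\ge0}\binom{v+j-1}{j}P_j\right]\le1.\tag{4}$$

*Step 2: a lower bound for the series.* Condition on $C$. Let $\Pi_\lambda$ be a Poisson process with intensity $\lambda D$, and let $f_V(\lambda)=\mathbb E\,D(F_V(\Pi_\lambda))$. This function is nonincreasing in $\lambda$.

Give the points independent uniform marks in $[0,1]$. Let $G(u)$ be the probability that no spoiled point has mark below $u$. Apply the Mecke formula to the spoiled point with the smallest mark:

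$$1-G(u)=\lambda\int_0^u\!\!\int P\big[z\notin F_V(\Pi_\lambda),\ \text{no point of }\Pi_\lambda\text{ with mark below }t\text{ is spoiled in }\Pi_\lambda\cup\{z\}\big]\,D(dz)\,dt.$$

A point spoiled in $\Pi_\lambda$ remains spoiled when $z$ is added. So the integrand does not decrease if "spoiled in $\Pi_\lambda\cup\{z\}$" is replaced by "spoiled in $\Pi_\lambda$". The first event is increasing and the second is decreasing. By the Harris inequality, the integrand is at most $P[z\notin F_V(\Pi_\lambda)]\,G(t)$. Thus $G$ is absolutely continuous, with $-G'\le\lambda(1-f_V(\lambda))G$ almost everywhere. Hence

$$\sum_{j\ge0}\frac{\lambda^j}{j!}P_j=e^\lambda G(1)\ge e^{\lambda f_V(\lambda)}.$$

Let $\Gamma_v$ be an independent gamma variable with shape $v$ and scale one. Since $\mathbb E\,\Gamma_v^j/j!=\binom{v+j-1}{j}$, the series in (4) is at least $\mathbb E\exp(\Gamma_vf_V(\Gamma_v))$.

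*Step 3: averaging over $V$.* Suppose that $L\le m/2$. Let $f$ be the average of $f_V$ over the sets $V$ of size $v$ with no leave-one-out error. These form a fraction $\beta(L,q)$ of all sets of size $v$. Put

$$a=\min\{3/4,\ \mathbb E f(4\Gamma_{v+1})\},\qquad\lambda=\Gamma_v/(1-a).$$

A change of scale in the gamma density, followed by Jensen's inequality, gives

$$\mathbb E\,e^{\Gamma_vf(\Gamma_v)}=(1-a)^{-v}\,\mathbb E\,e^{\lambda(f(\lambda)-a)}\ge(1-a)^{-v}\exp\left(\frac v{1-a}\Big[\mathbb E f\Big(\frac{\Gamma_{v+1}}{1-a}\Big)-a\Big]\right).$$

The bracket is nonnegative, because $f$ is nonincreasing and $1/(1-a)\le4$. By Jensen's inequality over $V$, the average over all $V$ of the variable inside (4) is therefore at least $\beta(L,q)(1-a)^{-v}$. Markov's inequality and (1) show that, except with probability $e^{-\ell}$, if $L\le m/2$, then

$$a\le L/q+\ell/v.\tag{5}$$

*Step 4: new examples seldom matter.* Let $\Pi=\Pi_{4\Gamma_{v+1}}$. This is an i.i.d. sample whose random size has mean $4(v+1)\le8v$. Say that $\Pi$ *disturbs* $x$ if no subset of $C$ with at most $k$ members fixes $x$ in $C\cup\Pi$. Let $\psi(x)$ be the probability of this, given $C$.

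Fix $x$. For each finite set $T$, choose a set $H(T)$ of at most $k$ examples that fixes $x$ in $T$, breaking ties by stamps. Take independent copies $\Pi^1,\dots,\Pi^\ell$ of $\Pi$, and suppose that all disturb $x$. If $T$ is the union of $C$ and one or more copies, then $H(T)$ meets one of those copies. Otherwise it would lie in $C$ and fix $x$ in the union of $C$ with each of them. Remove a copy that it meets, and repeat. This gives a numbering of the copies in which

$$H(C\cup\Pi^1\cup\dots\cup\Pi^j)\text{ meets }\Pi^j\quad\text{for }j=1,\dots,\ell.$$

We bound the probability of this event for one numbering by backwards analysis. Condition on the sizes $n_j=|\Pi^j|$, and reveal the unions from the largest down. Given the $j$th and larger unions, $\Pi^j$ is a uniform subset of size $n_j$ of the $j$th union, which has at least $m$ members. So it meets the chosen set with probability at most $kn_j/m$. Multiply these bounds, average over the independent sizes, and sum over numberings:

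$$\mathbb E\,\psi(x)^\ell\le\ell!\,(8k\eta)^\ell\le(8k\ell\eta)^\ell.$$

So $P[\psi(x)>8ek\ell\eta]\le e^{-\ell}$ for each $x$. By Fubini's theorem and Markov's inequality, except with probability $me^{-\ell}$,

$$D\{(x,y):\psi(x)>8ek\ell\eta\}\le1/m.\tag{6}$$

*Step 5: choosing $v$.* With probability at least $1-2m^2e^{-\ell}\ge1-\delta$, neither exception occurs for any $v$. Assume this, and assume $L\le m/2$. Let $B=50k\ell^2+10\ell\sqrt{kL}$. The claim is $mE_D(g^*)\le L+10B$, so we may assume $m>10B$. Take $v=\lfloor\ell m/B\rfloor$. Then $0.9\,\ell/B\le\eta\le\ell/B$, so $25k\ell\eta\le1/2$. The right side of (5) is below $0.52+1/9<3/4$, so $a=\mathbb Ef(4\Gamma_{v+1})$.

Suppose that $g^*$ misclassifies $z=(x,y)$ and $\Pi$ does not disturb $x$. Then $z\in F_V(\Pi)$ whenever $V$ misses a certain set of at most $k$ examples. The random $V$ of Step 3 does so with probability at least $1-kv/(m-L)\ge1-2k\eta$. With (6), this gives

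$$a\ge(1-2k\eta)(1-8ek\ell\eta)\big(E_D(g^*)-1/m\big).$$

Combine this with (5), using $q=m(1-\eta)$ and $1+2k+8ek\ell\le25k\ell$:

$$mE_D(g^*)\le1+\frac{L+\ell/\eta}{1-25k\ell\eta}\le1+(L+\ell/\eta)(1+50k\ell\eta)\le L+4B.$$

The last step uses $\ell/\eta\le2B$ and $50k\ell\eta L+50k\ell^2\le B$. ■

## 6. Analysis

This section puts Theorem 3 in explicit form and shows that this form is optimal up to constants. Throughout, $\Lambda=\ln(1/\delta)$.

### 6.1 How the Bound Depends on $r$, $k$, and $\delta$

Larger validation sets give stronger evidence, but they are more likely to contain helpers. The next theorem balances these effects.

**Theorem 5** *Fix $k\ge0$, $0\le s\le m/2$, and $\delta\le1/2$, independently of $C$. With probability at least $1-\delta$, every $k$-retained set of size $r\le s$ satisfies*

$$m\,E_D(g^*)\le r+6\sqrt{(k+1)s\Lambda}+12(k+1)\Lambda.$$

**Proof** Let $K=k+1$, $A=4K+2\sqrt{Ks/\Lambda}$, and $v=\lfloor m/A\rfloor$. If $v=0$, then $m<A\le2\Lambda A=8K\Lambda+4\sqrt{Ks\Lambda}$, and the claim is trivial.

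Otherwise, $\eta=v/m$ lies in $[1/(2A),1/A]$. Let $q=m-v$. Since $k+v\le Kv\le m/4$, we have $r+k\le q$. The sum bound gives $\pi(r,k,q)\ge1-kv/(m-r)\ge1-2k\eta$. Apply (3) with $W=\{q\}$, then (1), and note that $2K\eta\le1/2$:

$$mE_D(g^*)\le\frac{r+\Lambda/\eta}{1-2K\eta}\le r+\frac\Lambda\eta+4K\eta r+4K\Lambda.$$

Finally, $\Lambda/\eta\le8K\Lambda+4\sqrt{Ks\Lambda}$ and $4K\eta r\le2\sqrt{Ks\Lambda}$. ■

With $W=\{0,\dots,m-1\}$, the same proof lets $k$ and $s=r\le m/2$ depend on the data, with $\Lambda=\ln(m/\delta)$.

### 6.2 A Matching Lower Bound

The term $r$ is already necessary for $k=0$ (Garatti and Campi, 2026). The next theorem shows that the other two terms are necessary as well.

**Theorem 6** *There is an absolute constant $c>0$ with the following property. For all $k\ge1$, $s\ge0$, $0<\delta\le c$, and sufficiently large $m$, there are an algorithm and a distribution such that, with probability greater than $\delta$, some $k$-retained set has size $r\le s$ and*

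$$m\,E_D(g^*)\ge r+c\big(\sqrt{ks\Lambda}+k\Lambda\big).$$

**Proof** Let inputs be uniform on $[0,1]$, with every label zero. Put $\mu=k/2$. Take disjoint intervals, called cells, each of length $\mu/m$. Their number is chosen below and does not depend on $m$. The algorithm predicts one on each cell that contains at least $k$ training inputs, and zero elsewhere.

Let $R$ index the examples in cells with more than $k$ training inputs. Each member of a failure set shares its cell with at least $k$ other examples, so it lies in $R$. A prediction of one is preserved by any $k$ examples from its cell. A prediction of zero survives all deletions. So $R$ is $k$-retained.

A cell with $N$ examples contributes $\zeta=N\,I(N>k)$ to $r$. It contributes $\xi=\mu I(N\ge k)-\zeta$ to $mE_D(g^*)-r$. As $m\to\infty$, the cell counts converge in total variation to independent Poisson variables with mean $\mu$. So it suffices to obtain probability at least $\sqrt\delta$ for such counts.

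Let $p=P[N=k]$. Then $p\le1/e$, and $P[N=k+j]\le2^{-j}p$ for $j\ge0$. The identity $nP[N=n]=\mu P[N=n-1]$ gives $\mathbb E\xi=0$ and $\mathbb E\zeta\le kp$. Also, $|\xi|\le2\mu(1+j)$ when $N=k+j$. Hence

$$\mathbb E\xi^2\ge\mu^2p,\qquad\mathbb E\xi^4\le16\mu^4p\sum_{j\ge0}(1+j)^42^{-j}=4800\mu^4p.$$

For $u\ge1$, form a group of $n=\lceil u/p\rceil$ cells, so that $u\le np\le2u$. Let $\Xi$ be the sum of $\xi$ over the group, and let $\sigma^2=\mathbb E\Xi^2\ge\mu^2np$. Then

$$\mathbb E\Xi^4\le n\mathbb E\xi^4+3\sigma^4\le10^4\sigma^4.$$

Hölder's inequality gives $\mathbb E|\Xi|\ge\sigma/100$, so $\mathbb E\max(\Xi,0)\ge\sigma/200$. The Paley–Zygmund inequality then gives $P[\Xi\ge\sigma/400]\ge1/160000$. Put $c_1=10^{-6}$. By Markov's inequality, the sum of $\zeta$ over the group exceeds $2ku/c_1$ with probability at most $c_1$. So, with probability at least $c_1$,

$$\Xi\ge c_1k\sqrt u\quad\text{and}\quad\sum\zeta\le2ku/c_1.\tag{7}$$

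For $u=1$, consider also the event that one cell has exactly $k$ examples and the others have fewer. Its probability is at least $np(1-2p)^{n-1}\ge(1-2/e)^e>c_1$. On this event,

$$\Xi=k/2\quad\text{and}\quad\sum\zeta=0.\tag{8}$$

Assume $\delta\le c_1^2$, and use $t=\lfloor\Lambda/(2\ln(1/c_1))\rfloor\ge1$ groups. Then $c_1^t\ge\sqrt\delta$.

If $s\ge2kt/c_1$, take $u=c_1s/(2kt)$. When (7) holds in all groups, $r\le s$ and $mE_D(g^*)-r\ge c_1^{3/2}\sqrt{kst/2}$. In this case $\sqrt{kst}\ge kt$.

If $s<2kt/c_1$, take $u=1$. When (8) holds in all groups, $r=0$ and $mE_D(g^*)=kt/2$. In this case $\sqrt{kst}\le kt\sqrt{2/c_1}$.

In both cases, $mE_D(g^*)-r$ is at least an absolute constant times $\sqrt{kst}+kt$. Since $t\ge\Lambda/(4\ln(1/c_1))$, the claim follows. ■

## 7. Applications

This section applies the bounds to classifiers whose retained sets are large.

### 7.1 Nearest Neighbor Classifiers

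Consider the nearest neighbor rule in any metric space, with ties broken by index. For each $i$, order the other examples by distance from $X_i$, using the same tie rule. Draw an arrow $i\to j$ if $j$ precedes every example whose label differs from $Y_i$. A *sink* is a strongly connected component that no arrow leaves.

**Theorem 7** *A set with one index from each sink is 1-retained. So Theorems 3 and 5 apply with $k=1$ and with $r$ equal to the number of sinks.*

**Proof** The nearest neighbor of an input serves as its helper. Let $J$ be a failure set, and suppose that $i\in J$, $i\to j$, and $j\notin J$. The nearest neighbor of $X_i$ outside $J$ is $j$ or precedes $j$, so it has label $Y_i$. This contradicts the definition of a failure set. So no arrow leaves $J$, and $J$ contains a sink. ■

When both labels occur, each sink is itself a failure set. So the number of sinks never exceeds the size of a retained set.

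It can be far smaller. Suppose that the training inputs lie on the segments $[0,1]\times\{0\}$ and $[0,1]\times\{2\}$ in the plane. Suppose that they are distinct, occupy both segments, and are labeled by segment. There are two sinks. But deleting any example moves the decision boundary on the vertical line through it, so the only retained set is $[m]$. Every bound based on the size of a retained set is then trivial. For $m=1000$, $\delta=0.01$, and $W=\{500\}$, bound (3) is

$$\frac{998}{498}\left[1-\Big(0.01\cdot\frac{500\cdot499}{1000\cdot999}\Big)^{1/500}\right]<2.4\%.$$

The $k$-nearest neighbor rule is $k$-local, so Theorem 4 applies to it in every metric space. The dimension-free leave-one-out bounds of Rogers and Wagner (1978) control a second moment, and the exponential bounds of Devroye and Wagner (1979) depend on dimension. Bax et al. (2019) give exponential bounds of width $O(\sqrt{(k+\ln m)/m})$ around a corrected estimate. The one-sided remainder in Theorem 4 is $O((\ell\sqrt{kL}+k\ell^2)/m)$. For fixed $k$ and $\delta$, this is of smaller order whenever $L=o(m/\ln m)$.

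### 7.2 Unions of Balls

Suppose that one is the only possible label, and the classifier predicts one exactly within a fixed distance $\rho$ of the training inputs. Its error is the probability left uncovered. Errors survive all deletions, so no helpers are needed.

Join training inputs that are within distance $\rho$ of each other. A failure set is a union of connected components of this graph. So Bax's formula holds unchanged, with $r$ equal to the number of components, even if every ball contributes to the union.

### 7.3 Piecewise Linear SVMs

Fix a partition of $\mathbb R^d$, and train a hard-margin linear SVM in each part. If a part has examples of only one label, predict that label. If it is empty or its examples are not separable, predict zero.

In a separable part, at most $d+1$ support vectors fix the classifier, by Carathéodory's theorem. In a nonseparable part, at most $d+2$ examples witness nonseparability, by Helly's theorem. So the algorithm is $(d+2)$-local. For $L\le m/2$, Theorem 4 gives

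$$mE_D(g^*)\le L+O\big(\ell\sqrt{dL}+d\ell^2\big).$$

Support vector counting adds up the support vectors from all parts. This bound depends on neither their total nor the number of parts.

## 8. Discussion

The gain in this paper comes from making $r$ smaller. If every prediction needs the same examples, as may happen for a single linear SVM, then Theorem 3 returns the known formulas. For LP-type rules in that case, the binomial tail of Calafiore (2026) is somewhat sharper. It would be useful to know whether an ordering assumption gives a similar exact law for $k$-retained sets.

Theorem 3 needs its conditions only on the observed sample, while Theorem 4 needs locality on all training sets. We do not know whether Theorem 4 holds when locality is assumed only for the observed sample and its subsequences. We also do not know the best powers of $\ell$ in that theorem.
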